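\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}

\newcommand{\bM}[1]{\boldsymbol{#1}}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Vor}{\mathcal{V}_0}
\newcommand{\ML}[1]{\mathbb{M}_{\Lambda}\left[#1\right]}
\newcommand{\Peq}{P_{\mathrm{eq}}}
\newcommand{\Seq}{\Sigma_{\mathrm{eq}}}

\begin{document}
\title{The AWGN BC with MAC Feedback: An Elementary Proof of the Reduction to Noiseless Linear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-user Additive White Gaussian Noise Broadcast Channel (AWGN-BC) whose receivers send active feedback over an AWGN Multiple Access Channel (MAC) with signal-to-noise ratio above one. Ben-Yishai and Shayevitz showed that modulo-lattice schemes for this channel attain the rates of any constant-power linear-feedback scheme for an AWGN-BC with noiseless feedback and modified parameters. We give a short, self-contained proof of their theorem that invokes no existence theorem for good lattices. The lattice is built from a single random arithmetic progression on a torus, and is analyzed by one union bound and one application of Chebyshev's inequality. All excess power is absorbed by the one idle block that the transmission schedule leaves to each terminal. As in the original model, the terminals share common randomness and power is constrained in expectation.
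\end{abstract}

\section{Introduction}
Ozarow and Leung (OL) \cite{OL} showed that Linear Feedback Coding (LFC) with noiseless feedback can attain rates outside the no-feedback capacity region of the AWGN-BC. Better LFC schemes were found in \cite{LQG}, and the LFC region for uncorrelated noises was determined in \cite{duality}. Ben-Yishai and Shayevitz \cite{BS} carried such gains over to feedback through a noisy MAC whose signal-to-noise ratio exceeds one. Using the modulo-lattice modulation of Kochman and Zamir \cite{KZ}, they converted constant-power LFC schemes for a modified channel into interactive schemes with the same rates.

The difficult ingredient of their proof is a lattice that is good for both quantization and channel coding, which they take from Erez, Litsyn and Zamir \cite[Theorem 5]{ELZ}. Two simpler routes to such lattices are known. Ordentlich and Erez \cite{OE} lift a random linear code over a growing prime field, and then have to pass between grid points and Euclidean volumes. Ordentlich \cite{Ord} gives a short first-moment argument for a random lattice, which presupposes the invariant measure on the space of lattices and Siegel's mean value theorem. All three works prove considerably more than the reduction requires.

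This paper proves the theorem of \cite{BS} from elementary probability, by means of two simplifications. First, we use a lattice whose layers are shifted by the multiples of one random \emph{real} vector. Seen from a random point, these shifts are exactly uniform and pairwise independent. There is therefore no discretization, and the only volume we compute is the ratio of two concentric balls. Second, each terminal transmits in only $2N$ out of $2N+1$ blocks, so an excess power of $o(1/N)$ per block is free. This removes the need to perturb the modulation gain, and with it the equivalent channel, as is done in \cite[footnote 1]{BS}. It also covers the power spent after a modulo aliasing error, which is not evaluated in \cite{BS} (see \cite{BSjournal} for the point-to-point case). In addition, a standard outer code removes the assumption in \cite{BS} that the LFC error probability is $o(1/N)$.

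The coding operations are those of \cite{BS}, and the comparison with a Gaussian system driven by the same noises is the idea of \cite{BSallerton}. Averaging over shifted layers goes back to proofs of the Minkowski--Hlawka theorem \cite{DR}, \cite[Ch.~4]{Rogers}. The pairwise independence is familiar from metric Diophantine approximation \cite[Ch.~VII]{Cassels}, and the pairing of a union bound with a second-moment bound also underlies \cite{ELZ,OE}. Our contribution is the short proof obtained by combining these ideas. It uses none of the results of these works.

\section{Preliminaries}
Logarithms denoted by $\log$ are binary, $[M]=\{1,\ldots,M\}$, and boldface letters denote vectors. We use two textbook Chernoff bounds \cite{BLM}. A standard Gaussian vector $\bM{G}\in\mathbb{R}^m$ satisfies
\begin{align}
\label{eq:tail}
\Pr\left(\|\bM{G}\|>\sqrt{m}+t\right)\leq e^{-t^2/2},\qquad t\geq 0.
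\end{align}
Among $\ell$ independent events of probability at most $\eps$ each, more than $2\eps\ell$ occur with probability at most $e^{-2\eps^2\ell}$.

\subsection{Lattice Definitions and Properties}
Let $\Lambda\subset\mathbb{R}^m$ be a lattice of full rank.
\begin{itemize}
\item $\ML{\bM{x}}$ is the shortest vector in the coset $\bM{x}+\Lambda$, with ties broken lexicographically. It depends only on the coset.
\item The Voronoi cell is $\Vor=\{\bM{x}:\ML{\bM{x}}=\bM{x}\}$. It satisfies $t\Vor\subseteq\Vor$ for $0\leq t\leq 1$.
\item A \emph{fundamental domain} is a measurable set that meets every coset exactly once, such as a translate of $\Vor$. If $\bM{x}$ is uniform on a fundamental domain, then $\ML{\bM{x}}$ is uniform on $\Vor$, because the map is a bijection made of translations.
\item The second moment is $\sigma^2(\Lambda)=\frac1m\Expt\|\bM{U}\|^2$, where $\bM{U}$ is uniform on $\Vor$.
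\end{itemize}

\begin{lemma}
\label{lem:lattice}
For every sufficiently large $m$ there is a lattice $\Lambda\subset\mathbb{R}^m$ such that
\begin{enumerate}
\item[(a)] $\|\bM{x}\|^2\leq m^3$ for all $\bM{x}\in\Vor$;
\item[(b)] $\sigma^2(\Lambda)\leq 1+3m^{-1/2}\ln m$;
\item[(c)] $\Pr(\bM{G}\notin\Vor)\leq 2m^{-3}$ whenever $\bM{G}$ has i.i.d.\ zero-mean Gaussian entries of variance at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d=m-1$ and $s=\sqrt{m}+\ln m$, and assume that $m>2(s+1)$. In the torus $\mathbb{T}=\mathbb{R}^d/m\mathbb{Z}^d$, let the balls of radii $s+1$ and $s$ about the origin occupy fractions $p$ and $q$ of the volume, respectively. Neither ball wraps around, so
\begin{align*}
\frac{q}{p}=\left(\frac{s}{s+1}\right)^{d}\leq e^{-d/(s+1)}.
\end{align*}
Let $J=\lceil m^3/p\rceil$, draw $\bM{u}$ uniformly from $[0,m)^d$, and set
\begin{align*}
\Lambda=\left\{\left(k\bM{u}+m\bM{z},\,k/J\right):k\in\mathbb{Z},\ \bM{z}\in\mathbb{Z}^d\right\}.
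\end{align*}
For every integer $k\neq0$, the point $k\bM{u}$ is uniform on $\mathbb{T}$. For every $\bM{u}$, the box $[0,m)^d\times[0,1/J)$ is a fundamental domain: the last coordinate determines $k$, and the others then determine $\bM{z}$. Points of the box have squared norm at most $dm^2+1\leq m^3$, which gives (a).

\emph{Most points are close to $\Lambda$.} Let $(\bM{y},h)$ be uniform on the box and independent of $\bM{u}$. Given $\bM{u}$, the vector $\bM{U}=\ML{(\bM{y},h)}$ is uniform on $\Vor$. The points $\bM{y}-k\bM{u}$, $k\in[J]$, are pairwise independent on $\mathbb{T}$, since each is uniform and independent of $\bM{u}$, and any two differ by a nonzero multiple of $\bM{u}$. The number of them in the ball of radius $s+1$ thus has mean $Jp$ and variance at most $Jp$. If this number is positive then $\|\bM{U}\|\leq s+2$, because $|h-k/J|\leq1$. By Chebyshev's inequality,
\begin{align}
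\label{eq:cover}
\Pr\left(\|\bM{U}\|>s+2\right)\leq\frac{1}{Jp}\leq m^{-3}.
\end{align}

\emph{Most Gaussian vectors lie in $\Vor$.} Fix $\bM{g}=(\bM{w},t)\in\mathbb{R}^d\times\mathbb{R}$ with $\|\bM{g}\|\leq s$. If $\bM{g}\notin\Vor$, then some nonzero lattice point is within distance $s$ of $\bM{g}$. Its norm is at most $2s<m$, so its index satisfies $1\leq|k|\leq2sJ$. Moreover, $\bM{w}-k\bM{u}$ lies in the ball of radius $s$ in $\mathbb{T}$, which for each such $k$ has probability $q$. Hence $\Pr(\bM{g}\notin\Vor)\leq4sJq$. For a standard Gaussian $\bM{G}$ independent of $\bM{u}$, we obtain from \eqref{eq:tail} that
\begin{align}
\Pr(\bM{G}\notin\Vor)&\leq e^{-(\ln m)^2/2}+4s(m^3+1)e^{-d/(s+1)}\nonumber\\
&\leq m^{-3}\label{eq:pack}
\end{align}
for large $m$, since $d/(s+1)\sim\sqrt{m}$.

Now fix a value of $\bM{u}$ given which the probabilities in \eqref{eq:cover} and \eqref{eq:pack} sum to at most $2m^{-3}$. Then (c) holds for unit variance, and for smaller variances because $t\Vor\subseteq\Vor$ when $0\leq t\leq1$. By (a), we also have $\Expt\|\bM{U}\|^2\leq(s+2)^2+2$, which gives (b) for large $m$.
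\end{proof}

\section{Setup}
The model is that of \cite{BS}. Terminal A holds independent uniform messages $W_1\in[M_1]$ and $W_2\in[M_2]$, intended for Terminals $\mathrm{B}_1$ and $\mathrm{B}_2$. At time $n$, A sends $X_n$ and $\mathrm{B}_i$ sends $\wt{X}_{i,n}$. Terminals $\mathrm{B}_i$ and A observe, respectively,
\begin{align*}
Y_{i,n}&=X_n+Z_{i,n},\qquad i\in\{1,2\},\\
\wt{Y}_n&=\wt{X}_{1,n}+\wt{X}_{2,n}+\wt{Z}_n.
\end{align*}
The noises $(Z_{1,n},Z_{2,n})\sim\mathcal{N}(\bM{0},\Sigma)$ and $\wt{Z}_n\sim\mathcal{N}(0,\wt{\sigma}^2)$ form two independent i.i.d.\ sequences, and the covariance matrix $\Sigma$ is arbitrary.

The input $X_n$ is a function of the messages and of $\wt{Y}_1,\ldots,\wt{Y}_{n-1}$, while $\wt{X}_{i,n}$ is a function of $Y_{i,1},\ldots,Y_{i,n}$. At the end, $\mathrm{B}_i$ estimates $W_i$ from its observations. All terminals may also use common randomness, which is independent of the messages and the noises. A scheme of length $T$ must satisfy
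\begin{align*}
\sum_{n=1}^T\Expt X_n^2\leq TP,\qquad\sum_{n=1}^T\Expt\wt{X}_{i,n}^2\leq T\wt{P},\quad i\in\{1,2\}.
\end{align*}
Its rates are $\frac1T\log M_i$, and it errs if either estimate is wrong. A sequence of schemes with $T\to\infty$ \emph{achieves} $(R_1,R_2)$ if its error probability tends to zero and the lower limits of its rates are at least $R_1$ and $R_2$.

Under \emph{noiseless feedback} there is no MAC, and $X_n$ may depend directly on the past outputs of both receivers.

\section{Coding Schemes}
\subsection{LFC Schemes}
An LFC of length $N$ is a noiseless-feedback scheme of the form
\begin{align}
\label{eq:lfc}
X_n=C_n-L_{1,n}-L_{2,n},\qquad n\in[N].
\end{align}
Here $C_n$ depends only on the messages and the common randomness, and $L_{i,n}$ is a fixed linear combination of $Y_{i,1},\ldots,Y_{i,n-1}$. Substituting $Y_{i,j}=X_j+Z_{i,j}$ repeatedly gives
\begin{align}
\label{eq:lfcnoise}
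X_n=\ol{C}_n-F_n,
\end{align}
where $\ol{C}_n$ is a linear combination of $C_1,\ldots,C_n$, and $F_n$ is a linear combination of the noises before time $n$. Since $F_n$ has zero mean and is independent of $\ol{C}_n$,
\begin{align}
\label{eq:split}
\Expt X_n^2=\Expt\ol{C}_n^2+\Expt F_n^2.
\end{align}
The LFC has \emph{constant power} if $\Expt X_n^2$ does not depend on $n$.

We shall run many instances of an LFC, all of which must succeed. Ordinary concatenation \cite{Forney} makes this possible.

\begin{lemma}
\label{lem:outer}
A rate pair achieved by LFCs of a given constant power is also achieved by LFCs of the same constant power whose error probability is at most $N^{-4}$, where $N$ is the length.
\end{lemma}

\begin{proof}
Take one of the given LFCs, with length $N_0$, message sets $[M_i]$ and error probability at most $\eps\in(0,\frac12)$. Give user $i$ a list of $\lceil4^{-\ell}M_i^{(1-2\eps)\ell}\rceil$ words, one for each new message, drawn independently and uniformly from $[M_i]^\ell$ using the common randomness. Send the two selected words letter by letter, in $\ell$ successive runs of the LFC. The letter pairs are i.i.d.\ uniform, so this is an LFC of length $N=\ell N_0$ with the same constant power, and its runs fail independently.

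Each receiver looks for a word that agrees with at least $(1-2\eps)\ell$ of its decoded letters. Both correct words qualify unless more than $2\eps\ell$ runs fail. A given wrong word qualifies with probability at most $2^\ell M_i^{-(1-2\eps)\ell}$. The error probability is thus at most $e^{-2\eps^2\ell}+2\cdot2^{-\ell}$, which is below $N^{-4}$ for large $\ell$. The rates are at least $((1-2\eps)\log M_i-2)/N_0$. Now let $N_0\to\infty$ and $\eps\to0$ along the given sequence.
\end{proof}

\subsection{Modulo-Lattice LFC (MLLFC) Schemes}
An MLLFC \cite{BS} is specified by an LFC of length $N$, a lattice $\Lambda\subset\mathbb{R}^m$ and a gain $\gamma>0$. (The gain may vary with the round in \cite{BS}, but we do not need this.) It runs $2m$ instances of the LFC, each with its own messages and common randomness, in two groups of $m$.

Time is divided into $2N+1$ blocks of length $m$. In round $n\in[N]$, group $b\in\{0,1\}$ uses the MAC in block $2n-1+b$ and the BC in block $2n+b$. The groups never collide, and each step follows the one on which it depends. Terminal A is idle in the first block, and Terminals $\mathrm{B}_i$ are idle in the last.

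Fix a group, and let boldface letters collect the values of its $m$ instances. We index all signals and noises by the round in which they are used. Round $n$ consists of the following steps.
\begin{itemize}
\item Terminal $\mathrm{B}_i$ computes $\bM{L}_{i,n}$ from its earlier outputs (so $\bM{L}_{i,1}=\bM{0}$), and sends
\begin{align*}
\wt{\bM{X}}_{i,n}=\ML{\gamma\bM{L}_{i,n}+\bM{V}_{i,n}}.
\end{align*}
The dithers $\bM{V}_{i,n}$ are fresh common randomness, i.i.d.\ uniform on $\Vor$.
\item Terminal A receives $\wt{\bM{Y}}_n$, computes
\begin{align*}
\bM{K}_n=\ML{\gamma(\bM{C}_n-\ol{\bM{C}}_n)-\wt{\bM{Y}}_n+\bM{V}_{1,n}+\bM{V}_{2,n}},
\end{align*}
and sends $\bM{X}_n=\ol{\bM{C}}_n+\gamma^{-1}\bM{K}_n$.
\end{itemize}
After round $N$, the receivers apply the LFC decoders to each instance. Since the dithers cancel modulo $\Lambda$, we always have
\begin{align}
\label{eq:K}
\bM{K}_n=\ML{\gamma(\bM{C}_n-\bM{L}_{1,n}-\bM{L}_{2,n}-\ol{\bM{C}}_n)-\wt{\bM{Z}}_n}.
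\end{align}

\section{Main Result}
We can now prove the reduction, which is Theorem 1 of \cite{BS}.

\begin{theorem}[Ben-Yishai and Shayevitz]
\label{thm:main}
Let Setup 1 be the AWGN-BC with AWGN-MAC feedback and parameters $P,\Sigma,\wt{P},\wt{\sigma}^2$, where $\wt{P}>\wt{\sigma}^2$. Let Setup 2 be the AWGN-BC with noiseless feedback whose power constraint and noise covariance are
\begin{align*}
\Peq=P\left(1-\frac{\wt{\sigma}^2}{\wt{P}}\right),\qquad
\Seq=\Sigma+\wt{\sigma}^2\frac{P}{\wt{P}}\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\end{align*}
Every rate pair achieved in Setup 2 by LFCs of constant power $\Expt X_n^2=\Peq$ is achieved in Setup 1 by MLLFCs.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:outer}, we may assume that the LFC of length $N$ errs with probability at most $N^{-4}$. For large $N$, form an MLLFC from it with
\begin{align*}
m=N^3,\qquad\gamma^2=\wt{P}/P,
\end{align*}
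where $\Lambda$ is the lattice of Lemma~\ref{lem:lattice} scaled by $\wt{P}^{1/2}$. Its rates are $\frac{2N}{2N+1}$ times those of the LFC, so they have the same lower limits. It remains to bound the error probability and the powers. Both bounds rest on the identity
\begin{align}
\label{eq:match}
\gamma^2\Peq+\wt{\sigma}^2=\wt{P}.
\end{align}

\emph{1) The equivalent channel.} Fix a group and put
\begin{align*}
\bM{Z}'_{i,n}=\bM{Z}_{i,n}-\gamma^{-1}\wt{\bM{Z}}_n.
\end{align*}
These Gaussian noise pairs are i.i.d.\ over rounds and instances, with covariance $\Seq$. Let $\bM{X}'_n$, $\bM{Y}'_{i,n}$ and $\bM{F}'_n$ be the signals obtained by running the same $m$ instances in Setup 2 with these noises. Define
\begin{align*}
\bM{G}_n=\gamma(\bM{X}'_n-\ol{\bM{C}}_n)-\wt{\bM{Z}}_n=-\gamma\bM{F}'_n-\wt{\bM{Z}}_n,
\end{align*}
where the second equality is \eqref{eq:lfcnoise}. Let $\mathcal{E}$ be the \emph{aliasing} event that $\bM{G}_n\notin\Vor$ for some $n\in[N]$. We claim that outside $\mathcal{E}$, for all $n$,
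\begin{align}
\label{eq:same}
\bM{X}_n=\bM{X}'_n-\gamma^{-1}\wt{\bM{Z}}_n,\qquad\bM{Y}_{i,n}=\bM{Y}'_{i,n}.
\end{align}
Indeed, if the outputs agree before round $n$, then \eqref{eq:lfc} and \eqref{eq:K} give $\bM{K}_n=\ML{\bM{G}_n}=\bM{G}_n$. This yields the first equality in round $n$, and adding $\bM{Z}_{i,n}$ yields the second.

\emph{2) The error probability.} The vector $\bM{F}'_n$ involves only noises of earlier rounds, so it is independent of $\wt{\bM{Z}}_n$. Hence $\bM{G}_n$ has i.i.d.\ zero-mean Gaussian entries, whose variance is at most $\wt{P}$ by \eqref{eq:split} and \eqref{eq:match}. Lemma~\ref{lem:lattice}(c) gives
\begin{align*}
\Pr(\mathcal{E})\leq2Nm^{-3}.
\end{align*}
By \eqref{eq:same} and a union bound over both groups, the MLLFC errs with probability at most $4Nm^{-3}+2mN^{-4}=O(1/N)$.

\emph{3) The power constraints.} Each terminal transmits in $2N$ of the $2N+1$ blocks. It therefore suffices that its mean power in each block exceed its limit by a factor of at most $1+\frac{1}{2N}$.

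The dither $\bM{V}_{i,n}$ is independent of $\bM{L}_{i,n}$, so $\wt{\bM{X}}_{i,n}$ is uniform on $\Vor$. By Lemma~\ref{lem:lattice}(b),
\begin{align}
\label{eq:fbpower}
\tfrac1m\Expt\|\wt{\bM{X}}_{i,n}\|^2\leq\wt{P}\left(1+9N^{-3/2}\ln N\right).
\end{align}

For Terminal A, the independence of $\bM{X}'_n$ and $\wt{\bM{Z}}_n$, together with \eqref{eq:match}, gives $\Expt\|\bM{X}'_n-\gamma^{-1}\wt{\bM{Z}}_n\|^2=mP$. By \eqref{eq:same}, this bounds the energy spent outside $\mathcal{E}$. On $\mathcal{E}$ we use $\|\bM{X}_n\|^2\leq2\|\ol{\bM{C}}_n\|^2+2m^3P$, which follows from Lemma~\ref{lem:lattice}(a). The event $\mathcal{E}$ depends only on the noises, so it is independent of $\ol{\bM{C}}_n$. Since $\Expt\|\ol{\bM{C}}_n\|^2\leq mP$ by \eqref{eq:split},
\begin{align}
\tfrac1m\Expt\|\bM{X}_n\|^2&\leq P+\Pr(\mathcal{E})\left(2P+2m^2P\right)\nonumber\\
&\leq P\left(1+8N^{-2}\right).\label{eq:ffpower}
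\end{align}
The factors in \eqref{eq:fbpower} and \eqref{eq:ffpower} are both below $1+\frac{1}{2N}$ for large $N$, which completes the proof.
\end{proof}

\begin{corollary}[\cite{BS}]
\label{cor:OL}
If $\wt{P}>\wt{\sigma}^2$, then the OL rate region of Setup 2 is achievable in Setup 1.
\end{corollary}
\begin{proof}
The scheme of \cite{OL} is linear in the feedback and has constant power, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{note}
Suppose that $\wt{P}>\wt{\sigma}^2>0$, and widen the MLLFC class by letting the scale of the lattice depend on the round. Then the same proof covers LFCs that satisfy only $\sum_n\Expt X_n^2\leq N\Peq$. Lemma~\ref{lem:outer} preserves this constraint. In round $n$, use the lattice $\sqrt{\theta_n}\Lambda$, where $\theta_n=(\gamma^2P_n+\wt{\sigma}^2)/\wt{P}$ and $P_n$ is the power of the LFC in that round. The bound on $\Pr(\mathcal{E})$ is unchanged, the bounds \eqref{eq:fbpower} and \eqref{eq:ffpower} are multiplied by $\theta_n$, and the average of the $\theta_n$ is at most $1$ by \eqref{eq:match}.
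\end{note}

\section{Example - A Modulo Lattice OL Scheme}
We illustrate Corollary~\ref{cor:OL} with the parameters used in \cite{BS}, namely $P=10$, $\Sigma=I$, $\wt{P}=100$ and $\wt{\sigma}^2=1$. These give
\begin{align*}
\Peq=9.9,\qquad\Seq=\begin{bmatrix}1.1&0.1\\0.1&1.1\end{bmatrix}.
\end{align*}
In the symmetric OL scheme \cite{OL}, normalize the estimation errors of the two receivers to have unit variance and correlation $\rho\geq0$. Terminal A sends their scaled sum. After the receivers' linear updates, each error has variance $v=(11-9\rho)/20$, and the covariance of the errors is $\rho-\frac{27}{55}(1+\rho)$. In steady state this covariance equals $-\rho v$, so that
\begin{align*}
99\rho^2-233\rho+108=0,\qquad\rho\approx0.635.
\end{align*}
The resulting sum rate is $-\log v\approx1.92$ bits per channel use, and it is achievable with the noisy MAC feedback. Without feedback, the sum capacity is $\frac12\log11\approx1.73$ bits per channel use.

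\end{document}
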